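# The Optimal Error of Metric-Private Approximate Near Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many false positives approximate near neighbor search must incur when every user privatizes a unit vector under $(\varepsilon\|\mathbf x-\mathbf y\|,\delta)$-extended differential privacy. For $\varepsilon\le 2\ln(1/\delta)$ and $\varepsilon=o(d)$, which includes pure privacy, we find the optimal error exponent with its leading constant. For larger $\varepsilon$ we find it up to a constant factor. The lower bound follows a query along the heat flow on the sphere. The upper bound uses a new selection mechanism, which also makes the LocalTop-1 data structure of Aumüller and Jensen attain the optimal exponent with sublinear query overhead.

**Keywords:** approximate near neighbor search, metric differential privacy, error exponents, lower bounds

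## 1 Introduction

Friend matching, recommendation and clustering all need to list the users whose vectors resemble a query. If the vectors are sensitive, each user can randomize their own vector before a server sees it. Metric privacy lets the privacy loss grow with the distance between two inputs, so a report may reveal a rough position while hiding the precise one.

Aumüller and Jensen [1] study this setting for $n$ unit vectors in $\mathbb R^d$. A search must return, with probability $P$, each user whose inner product with the query is at least $\alpha$. Its error is the number of returned users with inner product below $\beta$. Their data structure LocalTop-1, with $m$ public random vectors, has an error guarantee $ne^{-E}$, where to leading order $E$ is at most $(\alpha-\beta)^2\varepsilon^2/(16\ln(2m/\delta))$. Their lower bound compares two inputs at a time and gives $ne^{-O(\varepsilon)}$. They leave open whether better mechanisms or stronger lower bounds exist.

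We show that both do. The optimal error is
$$
n\cdot\exp\left(-(1+o(1))\,\frac{(\alpha-\beta)^2}{1-\beta^2}\cdot\frac{\varepsilon^2}{2d\,(1-\delta^{2/d})}\right)
$$
whenever $\varepsilon\le2\ln(1/\delta)$, $\varepsilon=o(d)$, and the exponent diverges. The last fraction equals $\varepsilon^2/(2d)$ under pure privacy, and is asymptotic to $\varepsilon^2/(4\ln(1/\delta))$ when $\ln(1/\delta)=o(d)$.

Specifically, we (i) prove a lower bound for all non-interactive data structures (Section 3), (ii) introduce a mechanism with a clipped quadratic utility (Section 4), (iii) show that the two bounds match (Section 5), (iv) implement the mechanism within LocalTop-1 (Section 6), and (v) compare the outcome with earlier guarantees (Section 7). Section 9 describes related work and the origin of the techniques.

## 2 Preliminaries

### 2.1 Problem Statement

We use the $(\alpha,\beta,P)$-ANN problem of [1], with constants $0\le\beta<\alpha<1$ and $0<P<1$. User $i\in[n]$ holds $\mathbf x_i\in\mathbb S^{d-1}$ and sends one report, computed from $\mathbf x_i$, private coins, and public randomness $R$ that is independent of the data. On a query $\mathbf q\in\mathbb S^{d-1}$, the server returns a subset of $[n]$. This subset may depend on $R$, on all reports and on the server's own coins in any measurable way.

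A point $\mathbf x$ is *close* if $\langle\mathbf x,\mathbf q\rangle\ge\alpha$ and *far* if $\langle\mathbf x,\mathbf q\rangle<\beta$. A data structure is *$P$-accurate* if, for every dataset and query, each close user is returned with probability at least $P$. Its *error* is the number of far users returned.

### 2.2 Differential Privacy

**Definition 2.1** (Extended differential privacy [8, 13]). A mechanism $\mathcal M$ on $\mathbb S^{d-1}$ satisfies $(\varepsilon\|\mathbf x-\mathbf y\|,\delta)$-XDP if, for all inputs $\mathbf x,\mathbf y$ and events $E$,
$$\Pr[\mathcal M(\mathbf x)\in E]\le e^{\varepsilon\|\mathbf x-\mathbf y\|}\Pr[\mathcal M(\mathbf y)\in E]+\delta .$$

A data structure is *private* if, for each user, the pair consisting of $R$ and the report satisfies this definition. As in [1], probabilities include the choice of $R$. The *privacy loss* is the log-likelihood ratio of $\mathcal M(\mathbf x)$ to $\mathcal M(\mathbf y)$. To prove XDP, it suffices to show that the loss exceeds $\varepsilon\|\mathbf x-\mathbf y\|$ with probability at most $\delta$ under $\mathcal M(\mathbf x)$.

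Let $\mathrm{err}^*$ be the infimum, over private $P$-accurate data structures, of the worst-case expected error. For $\varepsilon>0$ and $0\le\delta<1$, put
$$
L=\ln(1/\delta)\in(0,\infty],\qquad D=d(1-\delta^{2/d}),\qquad t=\frac{\varepsilon}{\sqrt D},\qquad \kappa=\frac{\alpha-\beta}{\sqrt{1-\beta^2}} .
$$
We have $\frac12\min\{d,2L\}\le D\le\min\{d,2L\}$, and $D\sim2L$ if $L=o(d)$. Asymptotic statements refer to arbitrary sequences of $(n,d,\varepsilon,\delta)$. Our main regime is
$$
d\to\infty,\qquad\delta\to0,\qquad\varepsilon\le2L,\qquad\varepsilon=o(d),\tag{1}
$$
where $\delta=0$ is allowed. In this regime $D\ge d(1-e^{-\varepsilon/d})=(1-o(1))\varepsilon$, so
$$t^2\le(1+o(1))\varepsilon=o(d).\tag{2}$$
We write $\Phi$ and $\varphi$ for the standard normal CDF and density, and $u_+=\max\{u,0\}$.

## 3 A Sharp XDP Lower Bound for $(\alpha,\beta,P)$-ANN

**Theorem 3.1.** *In regime (1),*
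$$\mathrm{err}^*\ge(1-o(1))\,n\,\Phi\big(\Phi^{-1}(P)-\kappa t-o(t+1)\big).$$

The proof has two parts. First, privacy bounds the logarithmic gradient of the server's slightly smoothed posterior by about $t$. Second, this limits how fast the acceptance probability can fall as the query diffuses away from the user.

Let $d\ge4$, and give $\mathbb S^{d-1}$ the Riemannian metric of a sphere of radius $\sqrt{d-2}$, whose Ricci curvature is $1$. In this section, $\nabla$, $\Delta$ and lengths of tangent vectors refer to that metric. For points, $\langle\mathbf x,\mathbf y\rangle$ and $\|\mathbf x-\mathbf y\|$ keep their meaning on the unit sphere. Let $\mu$ be the uniform probability measure and $H_s=e^{s\Delta}$ the heat semigroup. Lemma A.1 states the properties we need.

Fix an $(\varepsilon\|\mathbf x-\mathbf y\|,\delta)$-XDP mechanism $\mathcal M$. Let $X\sim\mu$, and let $Z=\mathcal M(X)$ have law $\nu$. Let $(Y_s)$ be the diffusion with generator $\Delta$ started at $X$, conditionally independent of $Z$ given $X$. Denote by $f_z$ the density of $Y_{1/d}$ given $Z=z$, with respect to $\mu$. As a mixture of heat kernels, $f_z$ is smooth, with derivatives bounded uniformly in $z$.

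**Lemma 3.2.** *For $0<\sigma<1$, let*
$$T=\frac{\varepsilon}{\sigma\sqrt{d-2}},\qquad\zeta=\frac{2d^{3/2}\delta}{\sigma(1-\sigma^2)^{d/2}} .$$
*Then $\int\big(|\nabla f_z(\mathbf y)|-Tf_z(\mathbf y)\big)_+\,\nu(dz)\le\zeta$ for every $\mathbf y$.*

*Proof.* Let $\lambda=\varepsilon/\sqrt{d-2}$. For an event $E$, define
$$g(\mathbf x)=\Pr[\mathcal M(\mathbf x)\in E],\qquad\tilde g(\mathbf x)=\inf_{\mathbf x'}e^{\varepsilon\|\mathbf x-\mathbf x'\|}g(\mathbf x').$$
Privacy gives $0\le g-\tilde g\le\delta$. The triangle inequality gives $\tilde g(\mathbf x)\le e^{\varepsilon\|\mathbf x-\mathbf x'\|}\tilde g(\mathbf x')$, so $\tilde g$ is Lipschitz and $|\nabla\tilde g|\le\lambda\tilde g$ almost everywhere. Applying Lemma A.1(a) to $\tilde g$ and, if $\delta>0$, Lemma A.1(b) to $(g-\tilde g)/\delta$ yields
$$|\nabla H_{1/d}\,g|\le\lambda H_{1/d}\,g+\delta\sqrt d .$$
By symmetry of the heat kernel, $H_{1/d}\,g(\mathbf y)=\int_Ef_z(\mathbf y)\,\nu(dz)$. Fix $\mathbf y$ and a unit tangent vector $v$ at $\mathbf y$, and take $E=\{z:\nabla f_z(\mathbf y)\cdot v>\lambda f_z(\mathbf y)\}$. We obtain
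$$\int\big(\nabla f_z(\mathbf y)\cdot v-\lambda f_z(\mathbf y)\big)_+\,\nu(dz)\le\delta\sqrt d .$$
Now average over uniform $v$. For each $z$, Lemma A.2 shows that $\nabla f_z(\mathbf y)\cdot v\ge\sigma|\nabla f_z(\mathbf y)|$ with probability at least $(1-\sigma^2)^{d/2}/(2d)$. For those $v$, the integrand is at least $\sigma(|\nabla f_z(\mathbf y)|-Tf_z(\mathbf y))_+$. □

**Lemma 3.3.** *Let $A(z,\mathbf q)\in[0,1]$ be measurable, and let $a(s)=\mathbb E\,A(Z,Y_{s+1/d})$. With $T,\zeta$ as above and $0<s_1<s_2$,*
$$a(s_1)-\zeta\le\Phi\left(\Phi^{-1}(a(s_2))+T\,\frac{e^{-s_1}-e^{-s_2}}{\sqrt{1-e^{-2s_2}}}\right).$$

*Proof.* We may assume that $A$ is bounded away from $0$ and $1$, by replacing it with $\iota+(1-2\iota)A$ and letting $\iota\to0$. All functions below then have derivatives bounded uniformly in $z$ and $s\in[s_1,s_2]$. Define
$$\psi=\Phi^{-1}\big(H_sA(z,\cdot)\big),\qquad K(s)=\frac1{\sqrt{e^{2s}-1}},\qquad c(s)=T\,\frac{e^{-s_1}-e^{-s}}{\sqrt{1-e^{-2s}}} .$$
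The heat equation gives $\partial_s\psi=\Delta\psi-\psi|\nabla\psi|^2$, and Lemma A.1(b) gives $|\nabla\psi|\le K$. Direct calculation shows
$$c'=TK-cK^2,\qquad2cK=\frac{2Te^{-s}(e^{-s_1}-e^{-s})}{1-e^{-2s}}\le\frac{2Te^{-s}}{1+e^{-s}}\le T .$$
Thus $u\mapsto cu^2-Tu$ is nonincreasing on $[0,K]$, and
$$c'+c|\nabla\psi|^2-T|\nabla\psi|\ge c'+cK^2-TK=0.\tag{3}$$

Consider the potential $F(s)=\iint\Phi(\psi+c)f_z\,d\mu\,d\nu$. By the chain rule,
$$(\partial_s-\Delta)\,\Phi(\psi+c)=\varphi(\psi+c)\big(c'+c|\nabla\psi|^2\big).$$
Integrating by parts, and then using (3) and Lemma 3.2,
$$
\begin{aligned}
F'(s)&=\iint\varphi(\psi+c)\Big[\big(c'+c|\nabla\psi|^2\big)f_z-\nabla\psi\cdot\nabla f_z\Big]\,d\mu\,d\nu\\
&\ge-\iint\varphi(\psi+c)\,|\nabla\psi|\,\big(|\nabla f_z|-Tf_z\big)_+\,d\mu\,d\nu\ \ge\ -\varphi(0)K(s)\zeta .
\end{aligned}
$$
Since $\varphi(0)\int_0^\infty K=\varphi(0)\pi/2<1$ and $c(s_1)=0$, we get $F(s_2)\ge F(s_1)-\zeta=a(s_1)-\zeta$.

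For $c\ge0$, the map $u\mapsto\Phi(\Phi^{-1}(u)+c)$ has the nonincreasing derivative $e^{-c\Phi^{-1}(u)-c^2/2}$, so it is concave. Jensen's inequality gives $F(s_2)\le\Phi\big(\Phi^{-1}(a(s_2))+c(s_2)\big)$. □

*Proof of Theorem 3.1.* We begin with two reductions.

First, we may assume $\beta>0$. If $\beta=0$, fix a small $\iota>0$. Map users and queries from $\mathbb S^{d-2}$ to $(\sqrt{1-\iota}\,\mathbf x,\sqrt\iota)$ and $(\sqrt{1-\iota}\,\mathbf q,-\sqrt\iota)$, respectively. The user map is a contraction, so it preserves privacy. We obtain a data structure in dimension $d-1$ for the thresholds $(\alpha+\iota)/(1-\iota)$ and $\iota/(1-\iota)$. The value of $t$ changes by a factor $1+o(1)$, and the new $\kappa$ tends to the old one as $\iota\to0$.

Second, if $\delta>0$ we may assume $d\le\lceil L^2\rceil$. Otherwise we restrict to a subspace of that dimension. This preserves (1), and $D\sim2L$ in both dimensions.

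Next we choose $\sigma$ so that $T\le(1+o(1))t$ and $\zeta=o(1)$. For $\delta=0$, take $\sigma=1-1/d$. For $\delta>0$, take $\sigma^2=1-e^{-2(L-\sqrt L)/d}$. By concavity, $\sigma^2\ge(1-L^{-1/2})D/d$, which gives the bound on $T$. It also gives $\sigma^2\ge1/d$ eventually, so $\zeta\le2d^2e^{-\sqrt L}=o(1)$.

We now describe the hard instance. Put
$$\gamma=\Big(\frac{t^2+1}{d}\Big)^{1/4},\qquad\chi=2e^{-(d-2)\gamma^2/2},\qquad\omega=\frac{d-1}{d-2}.$$
By (2), $\gamma\to0$ and $\ln(1/\chi)/(t^2+1)\to\infty$. Define $s_1<s_2$ by $e^{-\omega(s_1+1/d)}=\alpha+\gamma$ and $e^{-\omega(s_2+1/d)}=\beta-\gamma$, and let $Q_j=Y_{s_j+1/d}$. By Lemma A.1(c), $X$ is close to $Q_1$ except with probability $\chi$, and far from $Q_2$ except with probability $\chi$.

Let $\pi_{\mathbf q}$ be the law of $X$ given that $Q_2=\mathbf q$ and $X$ is far from $\mathbf q$. Draw a uniform query $\mathbf q$, and draw the $n$ user vectors independently from $\pi_{\mathbf q}$. All users are then far.

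Fix a private $P$-accurate data structure and a user $i$. Let $\mathcal M$ output $R$ together with this user's report. Let $A(z,\mathbf q)$ be the probability that $i$ is returned when this output is $z$, the query is $\mathbf q$, and the other users are drawn from $\pi_{\mathbf q}$. Accuracy gives $a(s_1)\ge P(1-\chi)$.

By rotation invariance, $Q_2$ remains uniform when we condition on $X$ being far from it. Hence $a(s_2)\le p_i+\chi$, where $p_i$ is the probability that $i$ is returned on our instance. Since $e^{-s_1}\to\alpha$ and $e^{-s_2}\to\beta$, Lemma 3.3 yields
$$p_i+\chi\ge\Phi\big(\Phi^{-1}(P)-\kappa t-o(t+1)\big),$$
uniformly over users and data structures. The right side is at least $e^{-O(t^2+1)}$, so $\chi$ is negligible compared with it. Sum over $i$ and choose an instance whose expected error is at least the average. □

## 4 The Clipped Quadratic Mechanism

The mechanism of [1] weights a random vector $\mathbf a$ by the exponential of a multiple of $\langle\mathbf a,\mathbf x\rangle$. We use a quadratic utility and clip it. The quadratic part cancels the Gaussian-like decay of $\langle\mathbf a,\mathbf x\rangle$. The clipping suppresses the unusually large inner products through which far points would pass the search threshold.

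**Definition 4.1.** Let $d\ge4$, and let $\mathcal U$ be the uniform distribution on the ball of radius $\sqrt d$ in $\mathbb R^d$. For a *level* $\ell>0$ with $\ell^2\le d/2$, put
$$b=2+2\ell^3/d,\qquad h=\ell-b,\qquad p(u)=\min\{(u+b)_+,\ell\},\qquad w(u)=e^{p(u)^2/2}.$$
The mechanism $\mathcal M_{\rm CQ}(\mathbf x)$ outputs a sample from $\mathcal U_{\mathbf x}(d\mathbf a)=w(\langle\mathbf a,\mathbf x\rangle)\,\mathcal U(d\mathbf a)/W$. The normalizer $W\ge1$ does not depend on $\mathbf x$.

The search returns each user whose report satisfies $\langle\mathbf a,\mathbf q\rangle\ge\eta$, for a threshold $\eta$ chosen below.

### 4.1 Mechanism privacy

We bound the joint loss of $\tau$ reports, which lets Section 6 avoid basic composition. Fix $\mathbf x\ne\mathbf y$, and write $\mathbf y=\mathbf x\cos\theta+\mathbf v\sin\theta$ with $\theta\in(0,\pi]$ and a unit vector $\mathbf v\perp\mathbf x$. Let $r=\|\mathbf x-\mathbf y\|$, so that $r\ge\sin\theta$. Given $\mathbf a_1,\dots,\mathbf a_\tau$, define $\mathbf p,\mathbf p',\mathbf g\in\mathbb R^\tau$ by
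$$p_i=p(\langle\mathbf a_i,\mathbf x\rangle),\qquad p_i'=p(\langle\mathbf a_i,\mathbf y\rangle),\qquad g_i=(-\langle\mathbf a_i,\mathbf v\rangle)_+ .$$
The privacy loss of these reports is $(\|\mathbf p\|^2-\|\mathbf p'\|^2)/2$.

**Lemma 4.1.** *If $s\ge\ell\sqrt\tau$ and $\langle\mathbf p,\mathbf g\rangle\le s\|\mathbf p\|$, then $(\|\mathbf p\|^2-\|\mathbf p'\|^2)/2\le\ell\sqrt\tau\,s\,r$.*

*Proof.* Let $N=\|\mathbf p\|$, so $N\le\ell\sqrt\tau\le s$. We bound the loss by $Nsr$. If $N\le2sr$, this follows from $N^2/2\le Nsr$.

Otherwise $r<1/2$. Then $\cos\theta=1-r^2/2\ge7/8$, and $N\cos\theta\ge sr\ge s\sin\theta$. If $p_i>0$, then $\langle\mathbf a_i,\mathbf x\rangle+b\ge p_i$, and therefore
$$\langle\mathbf a_i,\mathbf y\rangle+b\ge p_i\cos\theta-g_i\sin\theta .$$
The right side is at most $\ell$, so it is also a lower bound on $p_i'$. Consequently
$$\|\mathbf p'\|\ge\langle\mathbf p',\mathbf p\rangle/N\ge N\cos\theta-s\sin\theta\ge0,$$
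and
$$N^2-\|\mathbf p'\|^2\le(N^2-s^2)\sin^2\theta+2Ns\sin\theta\cos\theta\le2Nsr.\qquad\square$$

**Lemma 4.2.** *(a) $\mathcal M_{\rm CQ}$ satisfies $\big(\ell\max\{\ell,\sqrt D\}\,\|\mathbf x-\mathbf y\|,\delta\big)$-XDP.*

*(b) If $\mathbf a_1,\dots,\mathbf a_\tau\sim\mathcal U_{\mathbf x}$ are independent and $s\ge0$, then $\Pr[\langle\mathbf p,\mathbf g\rangle>s\|\mathbf p\|]\le2^\tau e^{-s^2/2}$.*

*Proof.* For (a), apply Lemma 4.1 with $\tau=1$ and $s=\max\{\ell,\sqrt D\}$. Its hypothesis can fail only if $\langle\mathbf a,\mathbf v\rangle<-\sqrt D$. By Lemma A.3, this has probability at most $(1-D/d)^{d/2}=\delta$.

For (b), condition on all $\langle\mathbf a_i,\mathbf x\rangle$. This fixes $\mathbf p$, which we may assume is nonzero. The $g_i$ remain independent, and Lemma A.3 gives $\mathbb Ee^{\lambda g_i}\le1+e^{\lambda^2/2}\le2e^{\lambda^2/2}$. Thus $\mathbb E\exp(s\langle\mathbf p,\mathbf g\rangle/\|\mathbf p\|)\le2^\tau e^{s^2/2}$, and Markov's inequality finishes the proof. □

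### 4.2 Mechanism accuracy

**Lemma 4.3.** *Suppose $k\ge2$ and $(\alpha-\beta)h\ge2k$. Let $\eta=\alpha h-2k$ and $\mathbf a\sim\mathcal U_{\mathbf x}$. If $\mathbf x$ is close to $\mathbf q$, then $\Pr[\langle\mathbf a,\mathbf q\rangle<\eta]\le2e^{-k}$. If $\mathbf x$ is far from $\mathbf q$, then*
$$\Pr[\langle\mathbf a,\mathbf q\rangle\ge\eta]\le3\exp\left(-\frac{((\alpha-\beta)h-2k)^2}{2(1-\beta^2)}\right).$$

*Proof.* Let $\varrho=\langle\mathbf x,\mathbf q\rangle$. Write $\langle\mathbf a,\mathbf q\rangle=\varrho U+\sqrt{1-\varrho^2}\,G$, where $U=\langle\mathbf a,\mathbf x\rangle$ and $G$ is a coordinate of $\mathbf a$ orthogonal to $\mathbf x$. By Lemma A.3, the log-density of $U$ on $(-\sqrt d,\sqrt d)$ has derivative
$$(u+b)_+\mathbf 1_{u<h}-\frac{(d-1)u}{d-u^2}.$$
We bound it on three ranges:

- For $u<0$, it is at least $(b-|u|)_++|u|/2\ge b/2\ge1$.
- For $0\le u<h$, it is at least $b-u^3/(d-u^2)\ge2$.
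- For $u>h$, it is at most $-3h/4$.

Comparing the density with its translates gives, for $j\ge0$,
$$\Pr[U<h-j]\le e^{-j},\qquad\Pr[U>h+j]\le e^{-3hj/4}.$$
The second bound implies $\mathbb Ee^{\lambda U}\le3e^{\lambda h}$ for $0\le\lambda\le h/2$.

Let $\varrho\ge\alpha$. If $U\ge h-k$ and $G\ge-k$, then $\langle\mathbf a,\mathbf q\rangle\ge\alpha(h-k)-k\ge\eta$. These conditions fail with probability at most $e^{-k}+e^{-k^2/2}\le2e^{-k}$.

Let $0\le\varrho\le\beta$. Since $\beta h\le\eta\le h$, the number $\lambda=(\eta-\varrho h)/(1-\varrho^2)$ is nonnegative and satisfies $\lambda\varrho\le h\varrho/(1+\varrho)\le h/2$. Markov's inequality and Lemma A.3 give
$$\Pr[\langle\mathbf a,\mathbf q\rangle\ge\eta]\le3e^{-\lambda\eta+\lambda\varrho h+\lambda^2(1-\varrho^2)/2}=3\exp\left(-\frac{(\eta-\varrho h)^2}{2(1-\varrho^2)}\right).\tag{4}$$
The derivative of $(\eta-\varrho h)/\sqrt{1-\varrho^2}$ has the sign of $\varrho\eta-h<0$. So (4) is largest at $\varrho=\beta$, where it equals the claimed bound.

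Finally, let $\varrho<0$. We show that the bound (4) for $\varrho=0$ still holds. This is trivial if $\eta=0$, so assume $\eta>0$. On $\{U\ge0\}$, acceptance requires $G\ge\eta$, which has probability at most $\frac12e^{-\eta^2/2}$. On $\{U<0\}$ we have $w(U)/W\le2$, because $w$ is nondecreasing and $W\ge w(0)/2$. This part contributes at most $2\,\mathcal U\{\langle\mathbf a,\mathbf q\rangle\ge\eta\}\le e^{-\eta^2/2}$. □

## 5 The Optimal Error

We can now state the main result.

**Theorem 5.1.** *In regime (1), if $t\to\infty$, then*
$$\mathrm{err}^*=n\exp\left(-(1+o(1))\,\frac{(\alpha-\beta)^2}{1-\beta^2}\cdot\frac{\varepsilon^2}{2d(1-\delta^{2/d})}\right),$$
*and $\mathcal M_{\rm CQ}$ attains this exponent without public randomness. If $t\to0$, then $\mathrm{err}^*=(P-o(1))n$.*

*Proof.* Both lower bounds follow from Theorem 3.1. For the first, we use $\ln\Phi(-u)\sim-u^2/2$ as $u\to\infty$. Returning each user with probability $P$ gives the upper bound $Pn$.

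For $t\to\infty$, take $\ell=\min\{t,\sqrt\varepsilon\}$. Then $\ell\max\{\ell,\sqrt D\}\le\varepsilon$, so Lemma 4.2(a) gives privacy. By (2), $\ell\sim t$ and $\ell^2=o(d)$. Hence $b=o(\ell)$ and $h\sim t$. Lemma 4.3 with $k=\max\{2,\ln(2/(1-P))\}$ gives $P$-accuracy and expected error at most $ne^{-(1-o(1))\kappa^2t^2/2}$. □

In particular, if $\varepsilon=o\big(\sqrt{\min\{d,\ln(1/\delta)\}}\big)$, no data structure asymptotically beats ignoring the reports. Outside regime (1), we still obtain the order of the exponent.

**Corollary 5.2.** *Let $d\ge2$, $\delta\le P/2$ and $\min\{\varepsilon,t^2\}\to\infty$. Then*
$$\ln\frac{n}{\mathrm{err}^*}=\Theta\left(\min\Big\{\varepsilon,\ \frac{\varepsilon^2}{\min\{d,\ln(1/\delta)\}}\Big\}\right).$$

The proof is in Appendix B.1.

## 6 Implementation via LocalTop-1

So far each user sends $d$ numbers, and a query scans all reports. To remove these costs we use the layout of LocalTop-1 [1, 2], replacing its random vectors and its selection rule.

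**Construction.** Publish $\tau$ lists, each containing $m$ independent vectors $\mathbf a_{i,j}\sim\mathcal U$. From list $i$, a user holding $\mathbf x$ selects index $j$ with probability
$$w(\langle\mathbf a_{i,j},\mathbf x\rangle)/N_i(\mathbf x),\qquad\text{where}\quad N_i(\mathbf x)=\sum_{j'}w(\langle\mathbf a_{i,j'},\mathbf x\rangle).$$
The selections are independent. The server stores the user's identifier in a hash table under the tuple of selected indices.

**Query.** Compute $B_i=\{j:\langle\mathbf a_{i,j},\mathbf q\rangle\ge\eta\}$ for each $i$, and return the contents of the buckets in $B_1\times\dots\times B_\tau$.

The next lemma, proved in Appendix B.2, controls the effect of using finite lists.

**Lemma 6.1.** *Let $\delta>0$ and $m=\lceil8d^2e^{\ell^2/2}\ln(2\tau/\delta)\rceil$. For each list $i$ and all $\mathbf x,\mathbf y$:*

*(a) the vector selected on input $\mathbf x$ lies in any given set $E$ with probability at most $3\,\mathcal U_{\mathbf x}(E)$;*

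*(b) $\Pr\big[N_i(\mathbf y)>(1+\|\mathbf x-\mathbf y\|)N_i(\mathbf x)\big]\le\delta/(2\tau)$.*

**Theorem 6.2.** *Fix an integer $\tau\ge1$, and let $\Lambda=\varepsilon^2/(4L)$. Assume (1), $L=o(d)$ and $\ln d=o(\Lambda)$. For suitable $\ell,m,\eta$, the data structure is private and $P$-accurate, with the following guarantees:*

- *The expected error is at most $ne^{-(\kappa^2-o(1))\Lambda}$. This exponent is optimal.*
- *Each user sends $O(\Lambda)$ bits and performs $e^{(1/\tau+o(1))\Lambda}$ operations on reals.*
- *The server stores $n$ table entries and $e^{(1/\tau+o(1))\Lambda}$ reals.*
- *The expected query time is at most $e^{(\max\{1-\alpha^2,\,1/\tau\}+o(1))\Lambda}+O(OUT)$, where $OUT$ is the expected output size.*

*Proof.* Set
$$s=\sqrt{2\ln(2\cdot6^\tau/\delta)},\qquad\ell=\frac{\varepsilon-\tau}{s\sqrt\tau},\qquad k=\max\Big\{2,\ln\frac{6\tau}{1-P}\Big\},$$
and take $\eta$ and $m$ from Lemmas 4.3 and 6.1. Since $\Lambda\to\infty$ and $\Lambda\le\varepsilon/2=o(d)$, we have $\tau\ell^2/2\sim\Lambda$, $h\sim\ell$ and $m=e^{(1+o(1))\Lambda/\tau}$. Moreover, $\ell\sqrt\tau\le s$ because $\varepsilon\le2L\le s^2$.

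*Privacy.* Define $\mathbf p,\mathbf p',\mathbf g$ from the selected vectors. The privacy loss of the lists together with the indices is
$$\tfrac12\big(\|\mathbf p\|^2-\|\mathbf p'\|^2\big)+\sum_{i=1}^\tau\ln\frac{N_i(\mathbf y)}{N_i(\mathbf x)} .$$
The selected vectors are independent. By Lemmas 4.1, 4.2(b) and 6.1(a), the first term exceeds $(\varepsilon-\tau)r$ with probability at most $6^\tau e^{-s^2/2}=\delta/2$. By Lemma 6.1(b), the sum exceeds $\tau r$ with probability at most $\delta/2$.

*Accuracy.* By Lemmas 4.3 and 6.1(a), a close user is missed with probability at most $6\tau e^{-k}\le1-P$. A far user passes all $\tau$ independent tests with probability at most
$$\big(9e^{-(\kappa^2-o(1))\ell^2/2}\big)^\tau=e^{-(\kappa^2-o(1))\Lambda}.$$
This matches Theorem 5.1, since $t^2/2\sim\Lambda$.

*Complexity.* A report has $\tau\lceil\log_2m\rceil$ bits. Storing the lists, or evaluating them at one point, costs $O(\tau md)$. By Lemma A.3, the expected number of buckets inspected is at most $(me^{-\eta^2/2})^\tau=e^{(1-\alpha^2+o(1))\Lambda}$. □

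For example, let $\delta=1/n$ and $\varepsilon=2c\ln n$ for a constant $0<c\le1$. Suppose $d/\ln n\to\infty$ and $d=n^{o(1)}$, and take $\tau=\lceil1/(1-\alpha^2)\rceil$. The error is then $n^{1-\kappa^2c^2+o(1)}$, and a query takes expected time $n^{(1-\alpha^2)c^2+o(1)}+O(OUT)$.

## 7 Comparison with Earlier Bounds

The analysis in [1, Theorems 5.1 and 6.4] gives each list the budget $(\varepsilon/\tau,\delta/\tau)$. Even with its $O(m^{-1/2})$ terms dropped, the resulting exponent is, to leading order,
$$\frac{(\alpha-\beta)^2\varepsilon^2}{16\,\tau\ln(2m\tau/\delta)} .$$
The exponent in Theorem 6.2 is larger by a factor of at least $4\tau/(1-\beta^2)$, and it does not deteriorate with $\tau$.

The Gaussian baseline of [1, Appendix C] adds noise of variance $1/u^2$, where its calibration gives $u(u+\sqrt{2L})\sim\varepsilon$. Its exponent is $(\alpha-\beta)^2u^2/2$. In high dimension this is a fraction $1-\beta^2$ of the optimum when $\varepsilon=o(L)$, and a smaller fraction when $\varepsilon=\Theta(L)$.

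The table evaluates the bounds in the example above, with $\alpha=0.9$, $\beta=0.5$ and $c=1$. Exponents are rounded, and $o(1)$ terms are omitted.

| Bound | Expected error |
|---|---|
| Guarantee for LocalTop-1 in [1] | $n^{0.960}$ at best |
| Gaussian baseline with a linear scan | $n^{0.939}$ |
| Upper bound, Theorem 6.2 | $n^{0.787}$ |
| Lower bound, Theorem 3.1 | $n^{0.787}$ |
| Lower bound of [1, Lemma 3.3] | less than $1$ |

These comparisons are asymptotic. We have run no experiments, and we make no claim about the values $\varepsilon\le10$ tested in [1].

## 8 Conclusion

In regime (1), the optimal error exponent of metric-private near neighbor search depends on the privacy parameters and the dimension only through $\varepsilon^2/D$. A clipped quadratic utility attains it, and in high dimension it does so within a fast index.

The leading constant remains open when $\varepsilon>2\ln(1/\delta)$ or $\varepsilon=\Omega(d)$. Corollary 5.2 shows that the exponent eventually becomes linear in $\varepsilon$, so the formula of Theorem 5.1 cannot hold for all budgets. We also do not give a fast index for pure privacy.

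## 9 Related Work

The problem and the index layout come from Aumüller and Jensen [1], who build on the central-model work of Aumüller, Boninsegna and Silvestri [2]. The latter selects vectors whose inner product with the input is close to a prescribed level, which is how the quantity $\kappa$ arises without local privacy. Tensoring of filters also appears in Christiani [9]. Fernandes, Kawamoto and Murakami [13] combine locality-sensitive hashing with XDP, and recent retrieval systems use metric privacy as well [10, 15]. We know of no earlier matching bounds for this problem under XDP.

Reweighting an isotropic vector along the input is the idea behind PrivUnit [7]. Compressing a private mechanism through shared candidates or seeds is studied in [12, 16, 19], and our list selection is an instance of the importance sampling used in [19]. The general metric-privacy guarantee of [16] loses a factor greater than two in $\varepsilon$, which would change the leading constant here.

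Our lower bound rests on the reverse isoperimetric inequality of Bakry and Ledoux [4], in the form given in [3]. Tracking $\Phi^{-1}$ of a semigroup is also central to the work of Mossel and Neeman [18] on noise stability. The map $u\mapsto\Phi(\Phi^{-1}(u)+c)$ is the Gaussian tradeoff curve of [11], written in terms of power. The function $\tilde g$ in Lemma 3.2 is a multiplicative version of McShane's Lipschitz envelope [17]. Score functions have been used for lower bounds under ordinary local privacy [6], and Hadar et al. [14] study correlation estimation under communication constraints. The calibration of the Gaussian baseline is due to Balle and Wang [5].

## A Probabilistic tools

**Lemma A.1.** *In the setting of Section 3, the following hold for $s>0$.*

*(a) If $g$ is Lipschitz, then $|\nabla H_sg|\le H_s|\nabla g|$.*

*(b) If $g$ is measurable with values in $[0,1]$, then $|\nabla H_sg|\le\varphi(\Phi^{-1}(H_sg))/\sqrt{e^{2s}-1}$.*

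*(c) For $\omega=(d-1)/(d-2)$ and $\gamma>0$, we have $\Pr\big[|\langle X,Y_s\rangle-e^{-\omega s}|\ge\gamma\big]\le2e^{-(d-2)\gamma^2/2}$.*

*Proof.* Parts (a) and (b) hold on every complete manifold with Ricci curvature at least $1$; see equation (6) and Proposition 2.1 in the arXiv version of [3].

For (c), condition on $X$ and let $g(\mathbf y)=\langle X,\mathbf y\rangle$. Then $\Delta g=-\omega g$ and $|\nabla g|^2\le1/(d-2)$. So $e^{\omega s}g(Y_s)$ is a continuous martingale started at $1$, with quadratic variation at most
$$\frac{2}{d-2}\int_0^se^{2\omega u}\,du\le\frac{e^{2\omega s}}{d-2}.$$
The claim follows from the exponential martingale inequality. □

**Lemma A.2.** *Let $V$ be a coordinate of a uniform point of $\mathbb S^{k-1}$, where $k\ge3$. For $0\le\sigma\le1$ and $\lambda\in\mathbb R$,*
$$\frac{(1-\sigma^2)^{(k-1)/2}}{2k}\le\Pr[V\ge\sigma]\le\frac{(1-\sigma^2)^{(k-1)/2}}2,\qquad\mathbb Ee^{\lambda V}\le e^{\lambda^2/(2k)} .$$

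*Proof.* The density of $V$ is $c_k(1-u^2)^{(k-3)/2}$ with $c_k\ge1/2$. For the lower bound, multiply the density by $u\le1$ and integrate over $[\sigma,1]$. For the upper bound, substitute $u^2=\sigma^2+(1-\sigma^2)v^2$ with $v\in[0,1]$. Then $1-u^2=(1-\sigma^2)(1-v^2)$ and $du\le(1-\sigma^2)\,dv$. Finally, the odd moments of $V$ vanish, and
$$\mathbb EV^{2j}=\frac{(2j-1)!!}{k(k+2)\cdots(k+2j-2)}\le\frac{(2j-1)!!}{k^j}.\qquad\square$$

**Lemma A.3.** *Let $\mathbf x\perp\mathbf v$ be unit vectors, $U=\langle\mathbf a,\mathbf x\rangle$, $G=\langle\mathbf a,\mathbf v\rangle$ and $s\ge0$. Under $\mathcal U$, the density of $U$ is proportional to $(1-u^2/d)^{(d-1)/2}$, and $\Pr[U\ge s]\le\frac12e^{-s^2/2}$. Under both $\mathcal U$ and $\mathcal U_{\mathbf x}$, the conditional law of $G$ given $U$ is symmetric, and*
$$\Pr[G\ge s\mid U]\le\tfrac12(1-s^2/d)_+^{d/2}\le\tfrac12e^{-s^2/2},\qquad\mathbb E[e^{\lambda G}\mid U]\le e^{\lambda^2/2}.$$

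*Proof.* A coordinate of a uniform point in the unit ball of $\mathbb R^j$ has density proportional to $(1-u^2)^{(j-1)/2}$. This is the law in Lemma A.2 with $k=j+2$. Use $j=d$ for $U$. Given $U$, the component of $\mathbf a$ orthogonal to $\mathbf x$ is uniform in a ball of dimension $j=d-1$ and radius at most $\sqrt d$, under either measure. □

## B Deferred proofs

### B.1 Proof of Corollary 5.2

It suffices to show that every sequence of parameters has a subsequence along which the claim holds. If $\varepsilon/D\to0$, then $t^2=o(\varepsilon)$ and $D\to\infty$. In that case (1) holds and Theorem 5.1 applies.

Otherwise we may assume $\varepsilon\ge cD$ for a constant $0<c\le1$. Then $\min\{\varepsilon,t^2\}=\Theta(\varepsilon)$, and we must show $\mathrm{err}^*=ne^{-\Theta(\varepsilon)}$.

For the lower bound, place all users at $-\mathbf q$. A user moved to $\mathbf q$ would be returned with probability at least $P$. By privacy, each user is therefore returned with probability at least $e^{-2\varepsilon}(P-\delta)$. This is the two-point argument of [1].

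For the upper bound, suppose first that $\varepsilon<8d/(\alpha-\beta)$. Use $\mathcal M_{\rm CQ}$ with $\ell^2=\varepsilon\min\{c,(\alpha-\beta)/32\}$. Then $\ell\max\{\ell,\sqrt D\}\le\varepsilon$ and $\ell^2\le d/4$, so $h\ge\ell/2-2$. Lemmas 4.2(a) and 4.3 give privacy, $P$-accuracy and error $ne^{-\Omega(\varepsilon)}$.

If instead $\varepsilon\ge8d/(\alpha-\beta)$, release $\mathbf x+\mathbf z$, where $\mathbf z$ has density proportional to $e^{-\varepsilon\|\mathbf z\|}$. This is private by the triangle inequality. Accept a report if its inner product with $\mathbf q$ is at least $(\alpha+\beta)/2$. Since $\mathbb Ee^{\varepsilon\|\mathbf z\|/2}=2^d$, each close or far user is misclassified with probability at most
$$2^de^{-\varepsilon(\alpha-\beta)/4}\le e^{-\varepsilon(\alpha-\beta)/8}.\qquad\square$$

### B.2 Proof of Lemma 6.1

We drop the list index. Let $\bar w=e^{\ell^2/2}$ and $w_j=w(\langle\mathbf a_j,\mathbf x\rangle)$. The $w_j$ lie in $[1,\bar w]$ and have mean $W$.

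(a) Let $N'=\sum_{j\ge2}w_j$. By symmetry and independence, the selected vector lies in $E$ with probability
$$m\,\mathbb E\left[\frac{\mathbf 1_E(\mathbf a_1)\,w_1}{w_1+N'}\right]\le\mathcal U_{\mathbf x}(E)\cdot\mathbb E\left[\frac{mW}{1+N'}\right].$$
Since $\operatorname{Var}w_j\le\bar wW$, Chebyshev's inequality gives
$$\Pr[N'<(m-1)W/2]\le\frac{4\bar w}{(m-1)W}.$$
On this event $mW/(1+N')\le W$, because $1+N'\ge m$. Outside it, the ratio is at most $2m/(m-1)$. Its expectation is therefore at most $2+(2+4\bar w)/(m-1)$, which is at most $3$ because $m\ge7\bar w$.

(b) Assume $r=\|\mathbf x-\mathbf y\|>0$. Let $w_j'=w(\langle\mathbf a_j,\mathbf y\rangle)$ and $\xi_j=w_j'-(1+r)w_j$, so that $\mathbb E\xi_j=-rW$. The function $\ln w$ is $\ell$-Lipschitz, and $\|\mathbf a_j\|\le\sqrt d$. Using $\ell^2\le d/2$ and $d\ge4$, we get
$$|\xi_j|\le(\ell\sqrt d+1)\,r\max\{w_j,w_j'\}\le dr\max\{w_j,w_j'\}.$$
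Thus $\mathbb E\xi_j^2\le2d^2r^2\bar wW$. For $\lambda=1/(4d^2r\bar w)$ we have $|\lambda\xi_j|\le1$, so
$$\mathbb Ee^{\lambda\xi_j}\le1-\lambda rW+2\lambda^2d^2r^2\bar wW=1-\frac{W}{8d^2\bar w}\le e^{-1/(8d^2\bar w)} .$$
By independence and Markov's inequality, $\Pr[\sum_j\xi_j>0]\le e^{-m/(8d^2\bar w)}\le\delta/(2\tau)$. □
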